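# Bounding the Coefficients of the Invariants of $P$-solvable Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits the coefficients of polynomial loop invariants can require. For $P$-solvable recurrences with $s$ variables, assignments of degree $d\ge 2$ and a single initial point, the worst case is $d^{s^2/2}$, up to a factor $(sd)^{O(s)}$, in the following sense. For all large $s$ we construct small recurrences whose nonzero invariants all need that many bits. Conversely, for integer data and an invertible coefficient matrix, the invariant variety has equations of that bit size, multiplied by the bit size of the data and by $\deg(\mathcal M)^3$. Here $\mathcal M$ is the multiplicative relation ideal of the eigenvalues.

We then consider loops $x_i:=\lambda_ix_i$, with positive integers $\lambda_i$, whose initial values range over an affine subspace. We construct such loops for which every generating set of the invariant ideal contains a polynomial with doubly exponentially many terms and coefficient bits. They have $\deg(\mathcal M)=2$, where this growth is optimal. For $\deg(\mathcal M)=1$, singly exponential bounds hold.

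## 1 Introduction

Polynomial invariants of loops can be computed by elimination, by recurrence solving or by linear algebra [3, 6, 9, 10, 16]. Moreno Maza and Xiao [14] obtain them by interpolating through reachable states. They name three parameters of the invariant ideal of a $P$-solvable recurrence, its degree, dimension and height, and they estimate the first two. The height governs their modular algorithm, which recovers rational coefficients from images modulo word-size primes. They observe that coefficients tend to be small in practice, and that sparse loops tend to have sparse invariants. We determine how badly these observations can fail.

Our first results concern recurrences with one initial point. For all large $s$ and all $d\ge2$, we give a recurrence with at most two terms per assignment and all initial values equal to $1$. Its invariant ideal is generated by one polynomial of degree at most $d^{s-2}$, yet every nonzero invariant has height at least $d^{s(s-3)/2}/(2s^s)$ (Theorem 1). One eigenvalue, of $O(s^2\log d)$ bits, is chosen by averaging, and the rest is explicit. The exponent $s^2/2$ is optimal: for integer data and an invertible coefficient matrix, we prove a matching bound for equations of the invariant variety (Theorem 2).

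Our other results concern diagonal loops with positive integer multipliers and linear conditions on the initial values, which the loop model of [14] allows. Here the height, the number of terms and the degree needed to *generate* the invariant ideal can all be doubly exponential (Theorem 3). This happens with $\deg(\mathcal M)=2$, where it is the worst possible growth, and it cannot happen with $\deg(\mathcal M)=1$ (Theorem 4). Theorems 1 and 3 give lower bounds on the number of modular images used by the algorithm of [14] (Corollary 1). Theorem 3 also shows that interpolating up to the degree of the invariant ideal need not produce generators.

We end this introduction with earlier work. Invariant ideals are computable for linear recurrences [10] and for affine programs [9]. For polynomial loops the problem is at least as hard as the Skolem problem [15]. For linear loops with one initial point, equations of the invariant variety can be computed in polynomial space [1]. We know of no earlier sharp estimate for the height of invariants.

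Our proofs use several known ideas. Theorem 2 combines the linearization of solvable loops [6] with coordinates of Poincaré–Dulac type. Theorem 3 starts from the semigroups of Mayr and Meyer [12], whose syzygies were studied in [4]. Kayser [11] also bounds the number of terms of a certificate by following a rewriting sequence. Turning syzygies into generators of a prime ideal, by keeping the square of a parameter but not the parameter itself, is the idea behind the Rees-like algebras of McCullough and Peeva [13]. The new point is that this can be done by a diagonal linear loop with linear initial conditions, while controlling coefficients. The case $\deg(\mathcal M)=1$ rests on a theorem of Conca, De Negri and Gorla [5], which extends [2].

## 2 Preliminaries

We write $\log$ for the logarithm in base $2$ and $v_q$ for the $q$-adic valuation. All implied constants are absolute. For vectors $\lambda$ and $\alpha$, we write $\lambda^\alpha=\prod_i\lambda_i^{\alpha_i}$.

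### 2.1 Notions on loops and invariant ideals

Our loops have no guard and no branches. They repeat one simultaneous polynomial assignment $X:=f(X)$ on variables $X=(x_1,\dots,x_s)$, starting from a set of initial values in $\mathbb Q^s$. An *invariant* is a polynomial of $\mathbb Q[X]$ that vanishes at every reachable state. The invariants form the *invariant ideal* $\mathcal I$, and $V(\mathcal I)\subseteq\overline{\mathbb Q}^{\,s}$ is the *invariant variety*. The degree of an ideal is the sum of the degrees of the irreducible components of its variety.

The loop is *$P$-solvable* if $X$ splits into consecutive blocks $X_1,\dots,X_k$ with
$$X_j:=M_jX_j+\mathbf f_j(X_1,\dots,X_{j-1}),$$
where $M_j$ is a rational matrix and $\mathbf f_j$ is a vector of polynomials. Its *coefficient matrix* is $M=\mathrm{diag}(M_1,\dots,M_k)$. When there is a single initial point, we speak of a *recurrence* and write $X(n)$ for the state after $n$ iterations.

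We shall often use the following fact: the sequences $n^j\gamma^n$, for distinct pairs $(j,\gamma)$ with $\gamma\neq0$, are linearly independent.

Let $M$ be invertible, with eigenvalues $\lambda_1,\dots,\lambda_s$ counted with multiplicities. The *multiplicative relation ideal* $\mathcal M$ is generated by the binomials $y^\alpha-y^\beta$ with $\lambda^\alpha=\lambda^\beta$. By the fact above, it is the vanishing ideal of the points $(\lambda_1^n,\dots,\lambda_s^n)$. Its variety is the closure of an algebraic group, hence equidimensional.

### 2.2 Heights

**Definition 1.** The *height* of a fraction $a/b$ in lowest terms is $h(a/b)=\log\max(|a|,|b|)$. The *height* $h(P)$ of a nonzero polynomial over $\mathbb Q$ is the largest height of a ratio of two of its nonzero coefficients.

If $P$ has integer coefficients of absolute value at most $2^H$, then $h(P)\le H$. Conversely, every nonzero rational multiple of $P$ has a coefficient of height at least $h(P)/2$. We prove lower bounds for $h(P)$ and upper bounds for integer coefficients, so the results do not depend on a normalization.

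**Lemma 1.** *Let $A\in\mathbb Q[t]$ be nonzero, of height $h$, with a rational root $\kappa$ of denominator $b\ge2$. Then $h\ge1$ and $\log b\le h(1+\ln h)$.*

**Proof.** Scale $A$ to the form $t^m+c_1t^{m-1}+\dots+c_m$. Let $q$ be a prime and suppose $e=v_q(b)\geq1$. Since $A(\kappa)=0$, some $j\ge1$ satisfies $v_q(c_j\kappa^{m-j})\le v_q(\kappa^m)$, that is, $v_q(c_j)\le -je$. Assign $q$ to one such $j$.

Let $b_j$ be the product of the powers $q^e$ assigned to $j$. Then $b_j^{\,j}$ divides the denominator of $c_j$, so $j\log b_j\le h$. Hence $b_j=1$ for $j>h$, and $\log b\le\sum_{1\le j\le h}h/j$. $\square$

### 2.3 Known degree bounds

We use the following results.

**Lemma 2** (Heintz [8]). *An affine variety of degree $\delta$ is the common zero set of polynomials of degree at most $\delta$. The closure of its image under an affine-linear map has degree at most $\delta$.*

**Lemma 3** (Dubé [7]). *Let an ideal in $m$ variables be generated in degree at most $\delta$. For every monomial order, it has a Gröbner basis of degree at most $2(\delta^2/2+\delta)^{2^{m-1}}$.*

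**Lemma 4** ([5, Theorem 3.1 and Sect. 1]). *Split the variables into groups, and let $J$ be an ideal generated by linear forms. Let $J^\star$ be generated by the elements of $J$ that are homogeneous in each group. Then $J^\star$ is generated by such elements of degree at most $1$ in each group.*

## 3 Height of the invariants of $P$-solvable recurrences

### 3.1 A lower bound

Fix $d\ge2$ and $k\ge2$. Let $\lambda_1>\dots>\lambda_k$ be the first $k$ primes, in decreasing order, and let $\pi$ be the next prime. For a positive multiple $\mu$ of $\pi$, let $R_\mu$ be the following recurrence in $s=k+2$ variables, with all initial values equal to $1$:
$$
\begin{aligned}
x_1&:=\lambda_1x_1, & x_i&:=\lambda_ix_i+x_{i-1}^d\quad(2\le i\le k),\\
y&:=\mu y+x_k^d, & z&:=\mu z .
\end{aligned}
$$
The numbers $\lambda_1,\dots,\lambda_k,\mu$ are multiplicatively independent, so $\deg(\mathcal M)=1$.

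The *weight* of $\alpha\in\mathbb N^i$ is $\sum_j\alpha_jd^{j-1}$. Let $\mathcal A_i$ be the set of vectors in $\mathbb N^i$ of weight $d^i$, with $\mathcal A_0=\emptyset$, and put $\mathcal A=\mathcal A_k$. Each $\mathcal A_i$ with $i\le k$ has at most $d^{k^2}$ elements.

**Lemma 5.** *For $1\le i\le k$, the sequence $x_i(n)$ is a linear combination of $\lambda_i^n$ and the $(\lambda^\alpha)^n$, $\alpha\in\mathcal A_{i-1}$, in which every coefficient is a positive rational. Moreover,*
$$x_k(n)^d=\frac1Q\sum_{\alpha\in\mathcal A}r_\alpha(\lambda^\alpha)^n$$
*with integers $1\le r_\alpha\le Q$ and $\log Q\le d^{O(k^2)}$.*

**Proof.** The first claim is clear for $i=1$. Assume it for $i$. The exponent vectors occurring in $x_i(n)$ are then exactly the vectors in $\mathbb N^i$ of weight $d^{i-1}$.

Every $\alpha\in\mathcal A_i$ is a sum of $d$ such vectors. To see this, list $\alpha_j$ copies of $d^{j-1}$ for each $j$, in decreasing order. Each entry divides $d^{i-1}$ and also the sum of the entries before it. The partial sums therefore meet every multiple of $d^{i-1}$ up to $d^i$.

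Thus $x_i(n)^d=\sum_{\alpha\in\mathcal A_i}\rho_\alpha(\lambda^\alpha)^n$ with all $\rho_\alpha>0$. Setting $n=0$ gives $\sum\rho_\alpha=1$. For $i<k$ we obtain
$$x_{i+1}(n)=\sum_{\alpha\in\mathcal A_i}\frac{\rho_\alpha}{\lambda^\alpha-\lambda_{i+1}}(\lambda^\alpha)^n+\Big(1-\sum_{\alpha\in\mathcal A_i}\frac{\rho_\alpha}{\lambda^\alpha-\lambda_{i+1}}\Big)\lambda_{i+1}^n .$$
Since $\lambda^\alpha\ge\lambda_i^2\ge\lambda_{i+1}+2$, all these coefficients are positive. This completes the induction.

Common denominators for the coefficients of $x_i(n)^d$ are given by
$$Q_1=1,\qquad Q_{i+1}=\Big(Q_i\prod_{\alpha\in\mathcal A_i}(\lambda^\alpha-\lambda_{i+1})\Big)^d.$$
By induction, $\log Q_i\le(i-1)\,d^{k^2+i}\log\lambda_1$. Take $Q=Q_k$. $\square$

**Proposition 1.** *The invariant ideal of $R_\mu$ is generated by a polynomial $y-\kappa z-\Psi(x_1,\dots,x_k)$, where $\Psi(0)=0$, $\deg\Psi\le d^k$ and*
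$$\kappa=1-\frac1Q\sum_{\alpha\in\mathcal A}\frac{r_\alpha}{\lambda^\alpha-\mu}.$$

**Proof.** By Lemma 5, the sequences $x_i(n)$ are obtained from the $\lambda_i^n$ by an invertible triangular substitution. This substitution is homogeneous when $x_i$ and $\lambda_i^n$ have weight $d^{i-1}$. Hence $\lambda_i^n$ is a weighted homogeneous polynomial of weight $d^{i-1}$ in $x_1(n),\dots,x_i(n)$. Substituting these polynomials into
$$y(n)=\kappa\mu^n+\frac1Q\sum_{\alpha\in\mathcal A}\frac{r_\alpha}{\lambda^\alpha-\mu}(\lambda^\alpha)^n$$
gives an invariant of the stated form.

The sequences $\lambda_1^n,\dots,\lambda_k^n,\mu^n$ are algebraically independent, and so are $x_1(n),\dots,x_k(n),z(n)$. Division with respect to $y$ now shows that this invariant generates $\mathcal I$. $\square$

The numerators $r_\alpha$ can be far larger than the numbers $\lambda^\alpha-\mu$, so they might cancel them. However, they do not depend on $\mu$, and this lets us avoid cancellation.

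**Proposition 2.** *There is a constant $k_0$ with the following property. For all $k\ge k_0$ and $d\ge2$, there is a positive multiple $\mu\le d^{O(k^2)}$ of $\pi$ for which the denominator $b$ of $\kappa$ satisfies*
$$\log b\ge\frac{d^{k(k+1)/2}}{2k^k}.$$

**Proof.** With $\alpha$ and $\beta$ ranging over $\mathcal A$, put
$$\Delta=\prod_\alpha r_\alpha\prod_{\alpha\ne\beta}|\lambda^\alpha-\lambda^\beta|,\qquad m_\alpha=|\lambda^\alpha-\mu|,\qquad g_\alpha=\gcd(m_\alpha,\Delta).$$
Let $T=\lceil\log\Delta\rceil$. By Lemma 5, $T\le d^{O(k^2)}$.

*The product $\prod_\alpha(m_\alpha/g_\alpha)$ divides $b$.* Let a prime $q$ divide $m_\alpha/g_\alpha$, so that $v_q(m_\alpha)>v_q(\Delta)$. For $\beta\ne\alpha$ we then have
$$v_q(m_\beta)=v_q(\lambda^\alpha-\lambda^\beta)\le v_q(\Delta)-v_q(r_\alpha)<v_q(m_\alpha)-v_q(r_\alpha).$$
So $q$ does not divide $m_\beta/g_\beta$. Moreover, in the sum defining $\kappa$, the term of index $\alpha$ has strictly smaller valuation than all the others. Therefore
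$$v_q(\kappa)\le v_q(r_\alpha)-v_q(m_\alpha)\le-v_q(m_\alpha/g_\alpha).$$

*The numbers $g_\alpha$ are small on average.* Choose $\mu$ uniformly among $\pi,2\pi,\dots,T\pi$. A prime power $q^e$ divides $m_\alpha$ with probability at most $q^{-e}+1/T$; for $q=\pi$ it never does. Summing over the prime powers that divide $\Delta$, we get
$$\mathbb E[\log g_\alpha]\le\sum_{q\mid\Delta}\frac{\log q}{q-1}+\frac{\log\Delta}{T}\le(1+\ln T)\log T+2=O(k^4\log^2d).$$
For the second inequality, note that the primes $q>T$ contribute at most $(\log\Delta)/T\le1$ to the sum.

*Many of the numbers $m_\alpha$ are large.* Let $\mathcal A'$ consist of the $\alpha\in\mathcal A$ with $\alpha_i<d^{k-i+1}/k$ for $2\le i\le k$. Every such choice of $\alpha_2,\dots,\alpha_k$ extends to an element of $\mathcal A$, and that element has $\alpha_1\ge d^k/k$. Hence
$$|\mathcal A'|\ge d^{k(k-1)/2}/k^{k-1},\qquad \log\lambda^\alpha\ge d^k/k\quad(\alpha\in\mathcal A').$$

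Fix $\mu$ so that $\sum_{\alpha\in\mathcal A'}\log g_\alpha$ is at most its expectation. As $k\to\infty$, both $\log\mu$ and $k^4\log^2d$ are $o(d^k/k)$, uniformly in $d\ge2$. For large $k$ it follows that
$$\log b\ge\sum_{\alpha\in\mathcal A'}(\log m_\alpha-\log g_\alpha)\ge|\mathcal A'|\,\frac{d^k}{2k}\ge\frac{d^{k(k+1)/2}}{2k^k}.\qquad\square$$

**Theorem 1.** *For every $s\ge k_0+2$ and $d\ge2$, there is a $P$-solvable recurrence in $s$ variables with the following properties.*

1. *Each assignment has degree at most $d$ and at most two terms. Its coefficients are positive integers of $O(s^2\log d)$ bits. All initial values are $1$.*
2. *The coefficient matrix is invertible, $\deg(\mathcal M)=1$, and $\mathcal I$ is generated by one nonzero polynomial of degree at most $d^{s-2}$.*
3. *Every nonzero invariant $P$ satisfies $h(P)\ge d^{s(s-3)/2}/(2s^s)$.*

**Proof.** Take $R_\mu$ with $k=s-2$ and $\mu$ as in Proposition 2. Only the third property remains to be proved.

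Write $P=G\cdot(y-\kappa z-\Psi)$, and view both factors as polynomials in $x_1,\dots,x_k$ over $\mathbb Q[y,z]$. Choose a monomial of least degree in $G$, and let $G_0(y,z)$ be its coefficient. Since $\Psi(0)=0$, the coefficient of the same monomial in $P$ is $G_0\cdot(y-\kappa z)$.

Take a nonzero homogeneous component of this product and set $z=1$. The result is a nonzero polynomial in $y$ with root $\kappa$, and its coefficients are among those of $P$.

Put $H=d^{k(k+1)/2}/(2k^k)$, which is at least $1$ for large $k_0$. Lemma 1 and Proposition 2 give $H\le h(P)(1+\ln h(P))$. Therefore
$$h(P)\ge\frac{H}{1+\ln H}\ge\frac{H}{s^2d}\ge\frac{d^{s(s-3)/2}}{2s^s}.\qquad\square$$

**Example 1.** For $k=d=2$ and $\mu=5$, the assignment is
$$(x_1,x_2,y,z):=(3x_1,\ 2x_2+x_1^2,\ 5y+x_2^2,\ 5z).$$
Here $x_2(n)^2=(81^n+12\cdot18^n+36\cdot4^n)/49$. The invariant ideal is generated by
$$988y-1695z+23x_1^4-304x_1^2x_2+988x_2^2,$$
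and $988=|(81-5)(18-5)(4-5)|$.

### 3.2 A matching upper bound

The interpolation system is too large for Cramer's rule to give a sharp bound directly. We first change coordinates so that it splits into systems with few equations.

**Theorem 2.** *Consider a $P$-solvable recurrence in $s$ variables, with invertible coefficient matrix and assignments of degree at most $d$, where $d\ge2$. Assume that its coefficients and initial values are integers of absolute value at most $2^\eta$, where $\eta\ge1$. Then $V(\mathcal I)$ is the common zero set of invariants whose coefficients are integers of at most*
$$d^{s^2/2}\,(sd)^{O(s)}\,\eta\,\deg(\mathcal M)^3$$
*bits.*

**Proof.** *A finite-dimensional space.* Suppose there are $k$ blocks. Give weight $d^{j-1}$ to the variables of block $j$, and put $w=d^{k-1}$. The operator $\sigma:G\mapsto G\circ f$ preserves the space $U$ of polynomials of weighted degree at most $w$. At most $s-i$ blocks follow the block of $x_i$, so
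$$N:=\dim U\le\prod_{i=1}^s(1+d^{s-i})\le2^sd^{s(s-1)/2}.$$

Solving one scalar recurrence raises the degree in $n$ of a closed form by at most one. Triangularize each block, and let $n_j$ be the size of block $j$. The closed forms in block $j$ then have degree at most $D_j$ in $n$, where $D_0=0$ and $D_j=dD_{j-1}+n_j\le sd^{j-1}$. This is the count made in [14, Theorem 1]. Hence, for $G\in U$, the closed form of $G(X(n))$ has degree at most $sw$ in $n$.

*New coordinates.* Let $\chi\in\mathbb Z[t]$ be the characteristic polynomial of $\sigma$ on $U$. Let $K$ be the field generated by the eigenvalues of $M$. For an eigenvalue $\lambda$ of $M$, write $\chi=(t-\lambda)^e\chi_\lambda$ with $\chi_\lambda(\lambda)\neq0$. The coefficients of $\chi_\lambda$ are algebraic integers of $K$.

For any polynomial $\phi\in K[t]$,
$$\phi(\sigma)X_j=\phi(M_j)X_j+(\text{polynomials in }X_1,\dots,X_{j-1}).$$
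In particular $\chi(M_j)=0$, so the rows of $\chi_\lambda(M_j)$ span the generalized left $\lambda$-eigenspace of $M_j$. Select a basis from these rows, for each $j$ and $\lambda$. The corresponding entries of the vectors $\chi_\lambda(\sigma)X_j$ are polynomials $u_1,\dots,u_s$, one for each eigenvalue $\lambda_1,\dots,\lambda_s$ of $M$.

The map $u=(u_1,\dots,u_s)$ is block triangular with invertible linear diagonal blocks, so it is an automorphism of affine space. A power of $\sigma-\lambda_i$ annihilates $u_i$. Therefore
$$u_i(X(n))=p_i(n)\lambda_i^n,\qquad\deg p_i\le sw .$$

*Degree in the new coordinates.* Let $Y=V(\mathcal M)$, of dimension $r$, and let $W=u(V(\mathcal I))$. By linear independence, the points $(n,\lambda_1^n,\dots,\lambda_s^n)$ are dense in $\mathbb A^1\times Y$. So $W$ is the closure of the image of $\mathbb A^1\times Y$ under $(t,y)\mapsto(p_i(t)y_i)_i$.

This map is linear in the monomials $t^jy_i$, where $0\le j\le sw$, $0\le i\le s$ and $y_0=1$. These monomials embed $\mathbb A^1\times Y$ in the Segre product of a rational normal curve of degree $sw$ with the projective closure of $Y$. That product has degree $(r+1)sw\deg(\mathcal M)$. By Lemma 2, $W$ is cut out by polynomials of degree at most
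$$E=(s+1)\,sw\,\deg(\mathcal M).$$

*Small linear systems.* Put $E'=swE$. A polynomial $\sum c_\beta u^\beta$ of degree at most $E$ in $u$ vanishes on $W$ if and only if $\sum_{\lambda^\beta=\gamma}c_\beta\,p(t)^\beta=0$ for every $\gamma$. Each of these sums has degree at most $E'$ in $t$. The condition is therefore equivalent to
$$\sum_{\lambda^\beta=\gamma}c_\beta\,u(X(n))^\beta=0\qquad(0\le n\le E')$$
for every $\gamma$.

These systems have disjoint sets of unknowns, and their entries are algebraic integers. By Cramer's rule, their solutions are spanned by vectors with at most $E'+2$ nonzero entries. Up to sign, each entry is a minor of order at most $E'+1$. Expand the corresponding polynomials $\sum c_\beta u^\beta$ in the variables $X$, and call the resulting set $\mathcal G$. Its common zero set is $V(\mathcal I)$.

*Size.* Let $\|G\|$ be the sum of the absolute values of the coefficients of $G$, maximized over the complex embeddings of $K$. Put $B=(d+1)^s2^\eta$. On $U\otimes\mathbb C$, the operator $\sigma$ multiplies the sum of the absolute values of the coefficients by at most $B^w$. So the roots of $\chi$ have modulus at most $B^w$, and
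$$\|u_i\|\le(2B^w)^N,\qquad\|u_i(X(n))\|\le B^{w(n+1)}(2B^w)^N .$$
For $n\le E'$, both quantities are at most $2^L$, where $L=(N+E'+1)(1+w\log B)$. Hence every $G\in\mathcal G$ satisfies
$$\log\|G\|=O(E'EL)\le d^{s^2/2}(sd)^{O(s)}\eta\deg(\mathcal M)^3 .$$

Finally, $[K:\mathbb Q]\le s!$, and $K$ has a basis consisting of monomials $\theta$ in the eigenvalues, with exponents less than $s$. The coefficientwise traces $\mathrm{Tr}_{K/\mathbb Q}(\theta G)$ have integer coefficients. They vanish on the trajectory, because the trajectory is rational, and their $K$-span contains $G$. Passing to them adds $O(s^2(\eta+\log s))$ bits. $\square$

For the recurrences of Theorem 1, we have $\eta=O(s^2\log d)$ and $\deg(\mathcal M)=1$. The two theorems thus agree up to a factor $(sd)^{O(s)}$.

## 4 Height of the invariant ideal of diagonal loops

A *diagonal loop* has assignments $x_i:=\lambda_ix_i$, where the *multipliers* $\lambda_i$ are positive integers. Its initial values are $x_i=\ell_i(t)$. Here $t$ is a vector of at most $s$ free inputs, and the $\ell_i$ are integer polynomials of degree at most $1$. The invariant ideal is still taken in $\mathbb Q[X]$.

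Call a polynomial *pure* if $\lambda^\beta$ has the same value for all its monomials $X^\beta$. By linear independence, $P$ is an invariant if and only if each of its pure components vanishes on the initial values. In particular, the pure components of an invariant are invariants.

### 4.1 Encoding syzygies in a loop

Let $b_0,\dots,b_m\in\mathbb Z[a]$, where $a$ is a vector of variables. A *syzygy* is a tuple $(g_0,\dots,g_m)$ of polynomials in $\mathbb Q[a]$ with $\sum g_ib_i=0$.

Choose a finite set $\mathcal W$ of monomials that contains $1$ and all monomials of the $b_i$. We require each $w\neq1$ in $\mathcal W$ to come with a factorization $w=a_w\,w'$, where $a_w$ is one of the variables and $w'\in\mathcal W$.

Introduce a variable $e_w$ for each $w\in\mathcal W$. Let $\hat b_i(e)$ be the linear form obtained from $b_i$ by replacing each monomial $w$ with $e_w$. Assign the first odd primes $\pi_w$ to the monomials $w\ne1$, one to each. We define a diagonal loop $\mathcal L(b)$ as follows.

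| variable | initial value | multiplier |
|---|---|---|
| each variable of $a$ | free input | $1$ |
| $e_w$, for $w\in\mathcal W$ | free input | $2$ |
| $z$ | $1$ | $4$ |
| $y_i$, for $0\le i\le m$ | $\hat b_i(e)$ | $1$ |
| $p_w$, for $w\neq1$ | $a_w+e_w$ | $\pi_w$ |
| $q_w$, for $w\neq1$ | $1+e_{w'}$ | $\pi_w$ |

For a polynomial $P$ in these variables, let $g_i(P)\in\mathbb Q[a]$ be the value of $\partial P/\partial y_i$ at
$$y=0,\qquad e=0,\qquad z=1,\qquad p_w=a_w,\qquad q_w=1.$$
Each coefficient of $g_i(P)$ is a sum of coefficients of $P$. Each term of $P$ contributes to at most one term of one $g_i(P)$, and that term has smaller degree.

**Proposition 3.** *The map $P\mapsto(g_0(P),\dots,g_m(P))$ sends the invariant ideal of $\mathcal L(b)$ onto the set of syzygies of $(b_0,\dots,b_m)$.*

**Proof.** Let $P$ be an invariant, which we may assume to be pure. By unique factorization, its monomials have a common degree $\gamma_w$ in each pair $(p_w,q_w)$. They also have a common value $\nu$ of $\deg_e+2\deg_z$. If $\nu$ is odd, every monomial involves $e$, so all $g_i(P)$ vanish.

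Assume that $\nu$ is even, and choose the inputs $e_w=\varepsilon w$. The initial values become
$$y_i=\varepsilon b_i,\qquad p_w=a_w(1+\varepsilon w'),\qquad q_w=1+\varepsilon w' .$$
Substitute them in $P$ and cancel the common factor $\prod_w(1+\varepsilon w')^{\gamma_w}$. We find that $P$ vanishes identically at $y_i=\varepsilon b_i$, $e_w=\varepsilon w$, $z=1$, $p_w=a_w$, $q_w=1$. No monomial of $P$ has degree $1$ in $e$. The coefficient of $\varepsilon$ is therefore $\sum_ig_i(P)\,b_i$, and it must be zero.

Conversely, let $(g_0,\dots,g_m)$ be a syzygy, and put $f_w=e_w-a_we_{w'}$. Modulo $\mathbb Q[a]$-linear combinations of the $f_w$, we have $e_w\equiv w\,e_1$ and hence $\hat b_i\equiv b_ie_1$. So there are $h_w\in\mathbb Q[a]$ with
$$\sum_ig_i\hat b_i=\sum_{w\ne1}h_wf_w. \tag{1}$$

Write $\bar e$ for the initial value of $e$. After $n$ iterations, $e=2^n\bar e$ and $z=4^n$, while
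$$p_w-a_wq_w=\pi_w^n\,f_w(a,\bar e),\qquad e_wq_w-e_{w'}p_w=2^n\pi_w^n\,f_w(a,\bar e).$$
It follows that the polynomial
$$R_w=z\,(p_w-a_wq_w)+e_{w'}(e_wq_w-e_{w'}p_w)$$
takes the value $z\,q_w\,f_w(a,\bar e)$. Put $\Pi=\prod_{w\neq1}q_w$. By (1),
$$P=z\,\Pi\sum_ig_iy_i-\sum_{w\ne1}h_w\,\frac{\Pi}{q_w}\,R_w$$
is an invariant, and $g_i(P)=g_i$ for all $i$. $\square$

### 4.2 A doubly exponential lower bound

A set of relations $u\equiv v$ between monomials generates a congruence, whose elementary steps replace $wu$ by $wv$ or $wv$ by $wu$. We write $|u|$ for the degree of $u$.

**Lemma 6** (Mayr and Meyer [12]). *There is a constant $c$ with the following property. For every $k\geq1$, there are $O(k)$ variables, among them $S,F,B,C$, and $O(k)$ relations between monomials of degree at most $c$, such that, with $D=2^{2^k}$:*

1. *$SC\equiv FCB^D$;*
2. *$SC$ and $FCB^D$ are the only monomials congruent to $SC$ that contain $S$ or $F$.*

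Put $b_0=SC$ and $b_1=F$. Let $b_2,\dots,b_m$ be the binomials $2^{|v|}u-2^{|u|}v$, one for each relation $u\equiv v$. Up to scalars, these arise from the differences $u-v$ by halving every variable. Hence $b_0\in\langle b_1,\dots,b_m\rangle$, and there is a syzygy with $g_0=1$.

**Lemma 7.** *Let $(g_0,\dots,g_m)$ be a syzygy with $g_0(0)\neq0$. Then the terms of the $g_i$ have at least $D/c$ different degrees. Moreover, some nonzero coefficient $\gamma$ of some $g_i$ satisfies $v_2(g_0(0))-v_2(\gamma)\ge D$.*

**Proof.** Let $2\le t\le D+1$. Let $\mathcal C_t$ be the set of monomials that can be reached from $SC$ by elementary steps without exceeding degree $t$. Define a linear form $\varphi_t$ on $\mathbb Q[a]$ by $\varphi_t(w)=2^{|w|}$ for $w\in\mathcal C_t$, and $\varphi_t(w)=0$ for all other monomials. Since $|FCB^D|>t$, Lemma 6 gives
$$\varphi_t(g_0b_0)=4g_0(0),\qquad\varphi_t(g_1b_1)=0.$$

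Let $b_i$ come from the relation $u\equiv v$, and let $w$ be a monomial. Then $\varphi_t(wb_i)=0$ unless exactly one of $wu$ and $wv$ lies in $\mathcal C_t$. In that case the other one has degree greater than $t$. So $t-c<|w|\le t$, and $\varphi_t(wb_i)=\pm2^{|w|+|u|+|v|}$ is divisible by $2^{t+1}$.

Now apply $\varphi_t$ to $\sum g_ib_i=0$. We find that $4g_0(0)$ equals $2^{t+1}$ times an integer combination of coefficients of the $g_i$, taken from terms of degree in $(t-c,t]$.

In particular, such a term exists for each of the $D$ values of $t$. One degree serves at most $c$ values of $t$, which proves the first claim. Taking $t=D+1$ proves the second. $\square$

**Theorem 3.** *For every $k\ge1$, there is a diagonal loop with $s=O(k)$ variables and the following properties.*

1. *The multipliers are $O(s\log s)$. Each initial value has at most two terms, with bounded integer coefficients.*
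2. *$\deg(\mathcal M)=2$, and $\mathcal I$ is prime of degree at most $2^s$.*
3. *Every generating set of $\mathcal I$ contains a polynomial whose height, number of terms and degree are all at least $2^{2^k}$.*

**Proof.** Take $\mathcal L(b)$ for the polynomials above. They have $O(k)$ monomials of bounded degree, so $\mathcal W$ can be chosen of size $O(k)$. This gives the first property.

The variety $V(\mathcal M)$ is parametrized by replacing $2^n$, $4^n$ and $\pi_w^n$ with $\tau$, $\tau^2$ and independent parameters $t_w$. It is a linearly embedded product of a parabola and an affine space, so it has degree $2$. The same replacement exhibits $V(\mathcal I)$ as the closure of the image of a quadratic map in at most $s$ variables. Hence $\mathcal I$ is prime, and $\deg(\mathcal I)\le2^s$ by [14, Proposition 1] and Lemma 2.

Let $\omega$ be the initial state with inputs $a=0$ and $e=0$. Then $g_0(P)(0)=\frac{\partial P}{\partial y_0}(\omega)$. By Proposition 3, this derivative is nonzero for some invariant. All invariants vanish at $\omega$. By the product rule, the derivative is therefore nonzero for some member of any given generating set.

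It is then nonzero for some pure component $P$ of that member. The terms of $P$ are terms of that member, so it suffices to bound $P$.

By Proposition 3, Lemma 7 applies to the tuple $(g_i(P))_i$. Its first claim shows that $P$ has at least $D/c$ terms and degree at least $D/c$.

Only monomials of the form $y_0z^j\prod_wq_w^{\gamma_w}$ contribute to $g_0(P)(0)$, and a pure polynomial has at most one of them. Thus $c_0=g_0(P)(0)$ is a single coefficient of $P$. The number $\gamma$ of Lemma 7 is a sum of coefficients of $P$, so some nonzero coefficient $c_1$ of $P$ has $v_2(c_1)\le v_2(\gamma)$. Hence $v_2(c_0/c_1)\ge D$, and $h(P)\ge D$.

Increasing $k$ by a constant absorbs the factor $c$. $\square$

### 4.3 Optimality

**Theorem 4.** *Consider a diagonal loop in $s$ variables whose initial values $\ell_i$ have coefficients of absolute value at most $2^\eta$, where $\eta\ge1$.*

1. *If $\deg(\mathcal M)=1$, then $\mathcal I$ is generated by integer polynomials of degree at most $s+1$, with $2^{O(s)}$ terms and coefficients of $2^{O(s)}\eta$ bits.*
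2. *If $\deg(\mathcal M)=2$, then $\mathcal I$ is generated by integer polynomials of degree $2^{2^{O(s)}}$, with $2^{2^{O(s)}}$ terms and coefficients of $2^{2^{O(s)}}\eta$ bits.*

**Proof.** Suppose that $\mathcal I$ is generated in degree at most $E$, and put $N=\binom{E+s}{s}$. The pure invariants of degree at most $E$ are the pure solutions of $P(\ell(t))=0$. For each value of $\lambda^\beta$, this is a linear system in at most $N$ unknowns, with integer entries bounded by $((s+1)2^\eta)^E$. By Cramer's rule, $\mathcal I$ has integer generators with at most $N$ terms and coefficients of
$$O\big(N\log N+NE(\eta+\log(s+1))\big)$$
bits. It remains to bound $E$.

If $\deg(\mathcal M)=1$, then $\mathcal M$ is generated in degree $1$, hence by differences $y_i-y_j$ and $y_i-1$. So the distinct multipliers other than $1$ are multiplicatively independent. Group the variables by multiplier, and add a homogenizing variable to the group of multiplier $1$. There are at most $s+1$ groups.

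A polynomial is pure exactly when its homogenization is homogeneous in each group. Apply Lemma 4 to the homogenized ideal of the initial values, and then dehomogenize. This gives $E\le s+1$.

Now let $\deg(\mathcal M)=2$. The variety $V(\mathcal M)$ is irreducible, since factoring the multipliers into primes parametrizes it by monomials. It is therefore a quadric hypersurface in its affine span, so $\mathcal M$ is generated in degree at most $2$. Moreover,
$$\mathcal I=\big(\mathcal M+\langle x_i-y_i\ell_i(t):1\le i\le s\rangle\big)\cap\mathbb Q[X].$$
Lemma 3, for an elimination order in at most $3s$ variables, gives $E\le2\cdot4^{2^{3s-1}}$. $\square$

## 5 Consequences for interpolation

Algorithm 2 of [14] solves the interpolation system modulo several primes and then applies rational reconstruction.

**Corollary 1.** *Suppose that this algorithm uses primes of at most $\beta$ bits. The following hold for all templates and all sample points.*

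1. *On the recurrences of Theorem 1, it needs at least $d^{s(s-3)/2}/(4\beta s^s)$ modular images to return a nonzero invariant.*
2. *On the loops of Theorem 3, it needs at least $2^{2^k}/(2\beta)$ modular images, and a template with at least $2^{2^k}$ monomials, to return generators of $\mathcal I$.*

**Proof.** A reconstructed numerator or denominator is smaller in absolute value than the product of the primes. So $j$ images yield coefficients of height at most $j\beta$, and polynomials of height at most $2j\beta$. Apply Theorems 1 and 3. $\square$

**Remark 1.** Section 2.3 of [14] quotes Heintz's theorem as a bound on the generators of a radical ideal. Section 4.2 of that paper accordingly expects interpolation in degree $\deg(\mathcal I)$ to yield generators. Heintz's theorem only provides equations for the variety, as in Lemma 2. The stronger statement fails for general prime ideals [13], and Theorem 3 shows that it fails for invariant ideals of diagonal loops.

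This does not affect the estimate of $\deg(\mathcal I)$ in [14]. Nor is Theorem 3 a lower bound for equations of the variety, which exist there in degree at most $2^s$.

## 6 Concluding remarks

For integer $P$-solvable recurrences with an invertible coefficient matrix, we have found the exponent $s^2/2$ that governs the height of equations of the invariant variety. For diagonal loops with an affine space of initial values, the worst-case height of generators jumps from at most singly exponential to doubly exponential when $\deg(\mathcal M)$ passes from $1$ to $2$.

Three questions remain open here. We have proved Theorem 2 for equations of the variety, and not for generators of the ideal. We do not know whether the eigenvalue $\mu$ of Theorem 1 can always be taken to be the next prime $\pi$. Finally, we do not know whether a linear loop with nontrivial Jordan blocks and $\deg(\mathcal M)=1$ can show the growth of Theorem 3.
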